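# First Exit Analysis for Truncated Heavy-Tailed Dynamical Systems in Wells with Shoulders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exit of a truncated heavy-tailed stochastic difference equation from a one-dimensional well whose walls contain *shoulders*, that is, critical points that are not extrema. Shoulders do not affect the leading-order exit time under Brownian noise or untruncated heavy-tailed noise. We show that under truncation they can change its polynomial order. We prove an Eyring–Kramers law, with exact prefactor, for wells with finitely many shoulders of arbitrary shape. The rate is a sum over routes that pause at shoulders, and the minimal number of jumps is replaced by the value of a shortest path problem. The typical exit can use arbitrarily many more jumps than necessary, and a narrow minimum can be preferred to a wide one. The law also holds across the bifurcation that turns a shoulder into a new well.

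## 1 Introduction

Escape from a potential well is one of the oldest problems in metastability. Under Brownian noise, the theory of Freidlin and Wentzell [1998] gives the exponential order of the exit time, and the Eyring–Kramers law (Eyring [1935], Kramers [1940]) gives its prefactor. Under regularly varying noise, a single large jump causes the exit, and the exit time is polynomial; see Imkeller and Pavlyukevich [2006, 2008].

Heavy-tailed gradient noise (Simsekli et al. [2019]) and gradient clipping have led to a third theory. Suppose that the step size is $\eta$, the tail index is $\alpha>1$, and every step is truncated at $b$. Wang et al. [2022] and Wang and Rhee [2023] proved that leaving a well of radius $r$ takes roughly $\eta^{-1-\lceil r/b\rceil(\alpha-1)}$ steps. The exit uses the least possible number of large jumps, in line with the catastrophe principle of Rhee et al. [2019]. Wang and Rhee [2025, 2026] treat global dynamics in $\mathbb R^d$ and general state-dependent noise. All these exit results assume that the whole domain flows to the minimum.

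In this article, we ask what happens when the wall of the well levels off at a point and then continues to rise. Such a shoulder changes neither the depth of the well nor the position of its rim. It matters under truncation because the process must hold its ground while it waits for the next large jump, and it can wait much longer at a shoulder. We (i) obtain the joint limit law of the exit time, location and route, (ii) compute the resulting fractional exponents, also when the shoulder is unfolding into a small well, and (iii) show that both the rule of fewest jumps and the preference for wide minima can fail.

Several ingredients come from earlier work. The splitting into small and large noise values follows Imkeller and Pavlyukevich [2006]. Our concentration bound and regeneration at the minimum follow Wang and Rhee [2023]. Optimization over jumps of unequal cost appears in Zwart et al. [2004], where the costs come from different tail indices; here there is a single tail index. The time scale of lingering near one degenerate critical point has also been studied; see Sigeti and Horsthemke [1989] for Gaussian noise and Dudukalov et al. [2025] for stochastic gradient descent (SGD). Our contribution is the exit law for the whole well and its consequences. Large deviations on bounded time horizons do not suffice for it, since the pauses between jumps diverge on the time scale of the flow.

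Section 2 states the exit law. Section 3 evaluates it and discusses its implications. The main proofs are in Appendices A and B.

## 2 First Exit Analysis

Let $Z_1,Z_2,\ldots$ be iid copies of $Z$. Fix $b\in(0,\infty)$ and let $\varphi_b$ be the projection onto $[-b,b]$. We consider

$$X_j=X_{j-1}+\varphi_b\big(\eta a_\eta(X_{j-1})+\eta\sigma(X_{j-1})Z_j\big),\qquad j\ge1,\tag{1}$$

and write $\mathbf P_x$ when $X_0=x$. Fix a bounded interval $I=(s_-,s_+)$ containing $0$, and set

$$\tau\triangleq\min\{j:X_j\notin I\},\qquad H(x)\triangleq\mathbf P(|Z|>x),\qquad \lambda\triangleq\eta^{-1}H(\eta^{-1}).$$

Limits are taken as $\eta\downarrow0$ unless stated otherwise.

**Assumption 1.** *We have $\mathbf EZ=0$, the tail $H$ is regularly varying with index $-\alpha<-1$, and $\mathbf P(\pm Z>x)/H(x)\to p_\pm>0$ as $x\to\infty$. The functions $\sigma$ and $a_\eta$ are bounded and Lipschitz, uniformly in $\eta$. Moreover, $\inf\sigma>0$ and $a_\eta\to a$ uniformly.*

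The model of Wang and Rhee [2023] is the case $a_\eta=a=-U'$. Boundedness is no restriction, since only the coefficients on $\bar I$ affect the exit.

**Assumption 2.** *We have $xa(x)\le0$ on $I$, and the set of shoulders $S\triangleq\{c\in I\setminus\{0\}:a(c)=0\}$ is finite. No two distinct points $u,v$ of $\mathcal N\triangleq S\cup\{0,s_-,s_+\}$ with $uv\ge0$ differ by a multiple of $b$.*

For $S=\emptyset$, these are the conditions on $a$ and $b$ in Theorem 2 of Wang and Rhee [2023]. Fix $\rho>0$ such that the points of $\mathcal N$ are more than $4\rho$ apart. The *dwell time* at $c\in S$ is

$$T_c\triangleq\eta\sup_x\mathbf E_x\theta_c,\qquad \theta_c\triangleq\min\{j\ge0:|X_j-c|\ge\rho\}.$$

A *route* is a strictly monotone sequence $R=(c_0,\ldots,c_{n+1})$ with $n\ge0$, $c_0=0$, $c_1,\ldots,c_n\in S$ and $c_{n+1}\in\{s_-,s_+\}$. Its *leg* $(c_i,c_{i+1})$ requires $k_i\triangleq\lceil|c_{i+1}-c_i|/b\rceil$ jumps, and we put $k(R)\triangleq\sum_ik_i$.

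The *windows* of a rightward leg $(u,v)$ with $k$ jumps are the intervals $[v-(k-j)b,\,u+jb]$, $1\le j<k$. They lie in $(u,v)$, and consist of the possible starting points of the second and later jumps. Leftward legs are treated by reflection. A route is *admissible* if none of its windows contains a shoulder. For example, the route through all the shoulders on one side is admissible.

For $|v-u|>(k-1)b$, set $x_0=u$, $x_k=v$ and

$$\Pi(x,y)\triangleq p_{\operatorname{sgn}(y-x)}\frac{\sigma(x)^\alpha}{|y-x|^\alpha}\mathbb I\{0<|y-x|\le b\},\qquad \mathbf C_k(u,v)\triangleq\int\prod_{j=1}^k\Pi(x_{j-1},x_j)\prod_{j=1}^{k-1}\frac{dx_j}{|a(x_j)|}.$$

These constants are positive and finite on the legs of admissible routes. Define

$$\gamma_R\triangleq\eta\,\lambda^{k(R)}\prod_{i=0}^n\mathbf C_{k_i}(c_i,c_{i+1})\prod_{i=1}^nT_{c_i},\qquad \gamma\triangleq\sum_{R\text{ admissible}}\gamma_R.\tag{2}$$

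For $z\ge0$, let $\gamma_R(z)$ be the same product with $c_{n+1}$ moved outward by $z$ and $k_n$ unchanged.

Finally, fix $d\in(0,\rho)$ so small that every leg of an admissible route satisfies $|c_{i+1}-c_i|-(k_i-1)b>3d$ and has its windows more than $3d$ away from $\mathcal N$. We say that the exit *follows* $R$ if:

- $X_\tau$ lies on the side of $c_{n+1}$;
- between the last visit to $(-d,d)$ and time $\tau$, exactly $k(R)$ steps exceed $d$ in size;
- those of these steps that start within $d$ of a shoulder do so at $c_1,\ldots,c_n$, once each and in this order.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

1. *For each $c\in S$, we have $T_c\to\infty$ and $\lambda T_c\to0$.*
2. *Let $R$ be admissible, $t\ge0$, and $z\ge0$ with $z\ne b-|c_{n+1}-c_n|$. Uniformly for $x$ in compact subsets of $I$, we have $\gamma\,\mathbf E_x\tau\to1$ and*

$$\mathbf P_x\big(\gamma\tau>t,\ \text{the exit follows }R,\ \operatorname{dist}(X_\tau,I)\ge z\big)=e^{-t}\,\frac{\gamma_R(z)}{\gamma}+o(1).$$

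Thus a further jump costs a factor $\lambda$ from an ordinary point of the wall, but only $\lambda T_c$ from a shoulder. For $S=\emptyset$ we recover the known rate. If $b>s_+-s_-$, truncation does not affect $\tau$; the two direct routes then dominate (2), and shoulders are invisible. The theorem places no condition on the shape of a shoulder. It may be infinitely flat, and $a_\eta$ may have any number of small wells that shrink to it.

## 3 Dwell Times and Phase Transitions

To evaluate (2) we need the asymptotics of $T_c$. Let $\beta\triangleq\alpha\wedge2$ and

$$Q(x)\triangleq H(x)\quad\text{if }\alpha<2,\qquad Q(x)\triangleq x^{-2}\,\mathbf E[Z^2;|Z|\le x]\quad\text{if }\alpha\ge2.$$

Then $Q$ is regularly varying with index $-\beta$. If $\alpha\ge2$, let $L$ be a standard Brownian motion. If $\alpha<2$, let $L$ be the centered stable process whose Lévy measure has tails $p_\pm u^{-\alpha}$.

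We take $c>0$; for $c<0$, replace $(X,Z)$ by $(-X,-Z)$.

**Assumption 3.** *For some $q>0$ and $m>1$, we have $a(c+u)\sim-q|u|^m$ as $u\to0$. On $[c-\rho,c+\rho]$ we have $a_\eta=a-e_\eta$, with constants $e_\eta\to0$.*

Let $w\triangleq(|e_\eta|/q)^{1/m}$. A positive $e_\eta$ removes the critical point, while a negative one creates a minimum near $c+w$ and a maximum near $c-w$. Drift and noise balance at the scale $\ell=\ell(\eta)\gg\eta$ given by

$$\eta q\ell^{m-1}\sim Q\big(\ell/(\eta\sigma(c))\big).$$

By asymptotic inversion, $\ell$ is regularly varying in $\eta$ with index $u_*\triangleq(\beta-1)/(\beta+m-1)$. Let $M_m(\mu)$ be the supremum, over initial values, of the mean explosion time of

$$dY_t=-(|Y_t|^m+\mu)\,dt+dL_t.\tag{3}$$

**Theorem 2.** *Let Assumptions 1–3 hold.*

1. *If $e_\eta/(q\ell^m)\to\mu\in\mathbb R$, then $0<M_m(\mu)<\infty$ and $T_c\sim M_m(\mu)/(q\ell^{m-1})$.*
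2. *If $e_\eta/\ell^m\to+\infty$, then $T_c\sim(qw^{m-1})^{-1}\int_{\mathbb R}(1+|y|^m)^{-1}dy$.*
3. *If $e_\eta<0$ and $w\ge\eta^{-\iota}\ell$ for some $\iota>0$, then $T_c\sim\eta\big/\big(p_-H(2w/(\eta\sigma(c)))\big)$.*

*Moreover, let $\nu=1/(\beta+1)$ and define $\Psi$ by $\mathbf Ee^{ikL_1}=e^{-\Psi k^\beta}$ for $k>0$. Then, with the principal power,*

$$M_2(0)=\frac{\pi\,\Gamma(1+\nu)}{\nu^{2\nu}\,\Gamma(1-\nu)\operatorname{Re}\big[(-i\Psi)^\nu\big]}.\tag{4}$$

Formula (4) comes from the Fourier method for the density of states of random Schrödinger operators (Frisch and Lloyd [1960], Halperin [1965]; see Grabsch et al. [2013]). For $\alpha\ge2$ it gives the classical Gaussian value $6.269\ldots$.

For example, take $a_\eta(x)=-x(x-c)^2$, $\sigma\equiv1$ and $I=(-s,s)$, where $0<s-b<c<b$. If $\alpha>2$, the route $(0,c,s)$ dominates and

$$\gamma\sim\frac{p_+^2\,M_2(0)}{c^{\alpha+2/3}(s-c)^\alpha(\mathbf EZ^2)^{1/3}}\;\eta^{2/3}\lambda^2.$$

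Without the shoulder the rate would be of order $\eta\lambda^2$. The prefactor now involves the variance of the noise as well as its tail.

Theorem 2 also describes the birth of a well. If $w\asymp\eta^u$, then $T_c=\eta^{-\kappa+o(1)}$ with the following exponents.

| Regime | $\kappa$ |
|---|---|
| No critical point: $e_\eta>0$, $0<u<u_*$ | $(m-1)u$ |
| Shoulder: $e_\eta=0$, or $u>u_*$ | $\kappa(m)\triangleq\dfrac{(m-1)(\beta-1)}{\beta+m-1}$ |
| Small well: $e_\eta<0$, $0<u<u_*$ | $\alpha-1-\alpha u$ |

For $\alpha\le2$ these exponents fill $(0,\alpha-1)$ continuously. For $\alpha>2$ there is a jump of size $m(\alpha-2)/(m+1)$ between the last two regimes. The exit exponent also jumps whenever the dominant route uses $c$, as in the example.

### 3.1 Exit Exponents and the Catastrophe Principle

Suppose now that $a_\eta=a$ and that every shoulder $c$ has a finite order $m_c>1$ in the sense of Assumption 3. This covers all analytic potentials satisfying Assumption 2. Define the *cost* of a route by

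$$\mathcal J(R)\triangleq(\alpha-1)k(R)-\sum_{i=1}^n\kappa(m_{c_i}).$$

**Corollary 1.** *The rate $\gamma$ is regularly varying with index $1+\min_R\mathcal J(R)$. With probability tending to one, the exit follows a route of minimal cost.*

*Proof.* Inserting a shoulder from a window into a route does not increase $k(R)$, so it lowers the cost. Hence all minimizers are admissible, and Theorems 1 and 2 apply. ∎

**Corollary 2.** *For every $\alpha>1$, $b>0$ and $j\in\mathbb N$, there are a polynomial potential and an interval $I$ with $s_+>|s_-|+jb$ such that the following holds. The potential has a nondegenerate minimum at $0$, and its other critical points are shoulders of order $2$. With probability tending to one, the exit occurs at the farther end $s_+$ and uses more than $\lceil s_+/b\rceil+j$ jumps.*

*Proof.* Let $h=\kappa(2)/(\alpha-1)\in(0,1)$ and pick an irrational $\vartheta\in(1-h/2,1)$. Set

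$$a(x)=-x\prod_{i=1}^{n-1}(x-i\vartheta b)^2,\qquad s_+=n\vartheta b,\qquad s_-=-\big(\lceil n(1-h)\rceil+\tfrac12\big)b.$$

In units of $\alpha-1$, a rightward route with legs of lengths $g_i\vartheta b$ costs $h+\sum_i(\lceil g_i\vartheta\rceil-h)$. For $g\ge2$,

$$\lceil g\vartheta\rceil-h>g(1-h/2)-h\ge g(1-h).$$

So the unique best rightward route uses every shoulder. It has $n$ jumps and costs $n(1-h)+h$. The leftward route costs $\lceil n(1-h)\rceil+1$, which is more. Since $1-h<\vartheta<1$, every large $n$ works. ∎

### 3.2 Implications in Deep Learning

Plateaus occur naturally in layered models (Fukumizu and Amari [2000]). The loss $(1-x^3)^2$ of a scalar three-layer network with tied weights already has a shoulder. Shoulders can decide which minimum truncated SGD selects.

Let $a_\eta=-U'$ have finitely many zeros. Suppose that the only local extrema of $U$ are two minima $x_1<x_2$ and a maximum $s$ between them. Put $I_1=(-s',s)$ and $I_2=(s,s')$ with $s'$ large. Suppose that Assumptions 1 and 2 hold on each $I_i$, with the origin moved to $x_i$, and let $\gamma^{(i)}$ be the corresponding rate.

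**Corollary 3.** *Suppose $\gamma^{(1)}=o(\gamma^{(2)})$. For $t>0$ and $X_0\in I_1\cup I_2$, the fraction of the first $t/\gamma^{(1)}$ steps spent in $I_1$ tends to one in probability.*

*Proof.* For large $s'$, the last leg of any route to $\pm s'$ needs more jumps than any entire route to $s$. Such routes are negligible by Theorem 1. Each $\gamma_R(z)/\gamma_R$ is continuous at $z=0$. So, with probability arbitrarily close to one, an exit from either interval lands in a fixed compact subset of the other.

Multiply all sojourn times by $\gamma^{(1)}$. By Theorem 1 and the strong Markov property, the successive sojourns in $I_1$ converge to independent standard exponentials, and those in $I_2$ converge to zero. The number of sojourns before time $t$ is therefore tight, and the claim follows. ∎

Take the two walls in Corollary 2 as the walls facing $s$. The process then stays in the well whose minimum is *closer* to the barrier, and the difference in width can be arbitrarily large. Measuring width up to the nearest critical point does not restore the rule, since $\mathcal J$ also depends on the orders $m_c$. Flatter shoulders make a well easier to leave. This does not contradict the theorems on widest minima cited above, whose hypotheses exclude shoulders. Our results are one-dimensional, and we make no claim about large networks.

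## A Proof of Theorem 1

We write $C$ for constants independent of $\eta$, take $\eta$ small, and argue on the right of the origin when the two sides are symmetric.

### A.1 Concentration and Dwell Times

For fixed $\delta>0$ and large $A$, Karamata's theorem (Resnick [2007]) gives

$$A^{-2}+H(\delta A)+A^{-1}\mathbf E[|Z|;|Z|>\delta A]+A^{-2}\mathbf E[Z^2;|Z|\le\delta A]\le C\,Q(A).\tag{5}$$

**Lemma 1.** *Let $A=A(\eta)\to\infty$ and $N=N(\eta)\ge1$ satisfy $A=O(1/\eta)$ and $NQ(A)=O(\eta^\iota)$ for some $\iota>0$. Call step $j$ a* kick *if $|Z_j|>\delta A$, and let $\mathsf t$ be the time of the first kick. For $\epsilon',D>0$ and every sufficiently small $\delta$, the event*

$$\mathcal G\triangleq\Big\{\Big|A^{-1}\sum_{i<l\le j}\sigma(X_{l-1})Z_l\Big|\le\epsilon'\Big(1+\frac{j-i}N\Big)\ \text{ for all }0\le i<j<\mathsf t\Big\}$$

*satisfies $\sup_y\mathbf E_y[\mathsf t;\mathcal G^c]=O(\eta^D)$.*

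*Proof.* Given $\mathsf t$, the earlier $Z_l$ are iid with the law of $Z$ given $|Z|\le\delta A$. Consider a block of at most $\lceil N\rceil$ terms of the normalized sum. By (5) and $\mathbf EZ=0$, the absolute values of their conditional means add up to $O(\eta^\iota)$. The centered terms are martingale differences bounded by $K=2\delta\|\sigma\|_\infty$, with total conditional variance at most $v=O(\eta^\iota)$.

By Freedman [1975], the absolute value of such a martingale reaches $u$ with probability at most $2(ev/(Ku))^{u/K}$. Take $u=\epsilon'/2$ and sum over the at most $\mathsf t$ starting points of a block. This gives

$$\mathbf E_y[\mathsf t;\mathcal G^c]\le C\eta^{\iota\epsilon'/(2K)}\,\mathbf E\mathsf t^2.$$

Since $\mathbf E\mathsf t^2=O(\eta^{-2\alpha-1})$, every small $\delta$ works. ∎

In the rest of Appendix A we take $A=N=1/\eta$. Then $\mathbf P(\mathsf t\le t/\eta)\to0$ for each $t$. Lemma 1 and Gronwall's inequality give the law of large numbers (LLN): on bounded time intervals, $X_{\lfloor t/\eta\rfloor}$ converges uniformly in probability to the flow of $a$, uniformly in $X_0$.

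*Proof of Theorem 1, part 1.* The LLN started at $c$ gives $T_c\to\infty$.

For the second claim, fix $0<h<(\rho\wedge b)/4$. Choose $t$ so that in time $t$ the flow takes $c+\rho$ below $c+h$, and $c-h$ below $c-2\rho$. Start within $\rho$ of $c$, and consider the first $j>t/\eta+1$ with $\eta Z_j\le-4h/\inf\sigma$.

For each $j\in(t/\eta+1,2t/\eta]$, with probability $1-o(1)$ no such index has occurred earlier and $X_{j-1}\le c+2h$. This event is independent of $Z_j$. If $j$ is then such an index, we have $X_j\le c-h$, and the LLN takes the chain below $c-\rho$ within $t/\eta$ further steps. Summing over $j$,

$$\inf_x\mathbf P_x(\theta_c\le3t/\eta)\ge t\lambda h^{-\alpha}/C,$$

with $C$ independent of $h$ and $t$. The Markov property gives $\limsup\lambda T_c\le3Ch^\alpha$. Now let $h\downarrow0$. ∎

### A.2 The Position Before the Next Kick

Fix $\epsilon>0$, small in terms of $b$, $d$ and $\mathcal N$; in particular, $(k(R)+6)\epsilon<d$ for all routes. Constants may now depend on $\epsilon$. Define

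$$I_\epsilon=(s_-+2\epsilon,s_+-2\epsilon),\qquad B_*=\{x\in I:\operatorname{dist}(x,\mathcal N)\ge\epsilon\},$$

and $B_c=(c-\epsilon,c+\epsilon)$ for $c\in S\cup\{0\}$.

Call a closed interval in $I$ *steep* if its distance from $\mathcal N$ is at least $\epsilon/4$. There is $v_0>0$ such that, on all steep intervals, $a_\eta$ points toward $0$ with size at least $v_0$.

Apply Lemma 1 with $\epsilon'=\min\{\epsilon/20,v_0/2\}$, and with $D$ such that $\eta^D=o(\lambda^{k(R)})$ for all $R$. Take $\delta$ so small that also $\delta\|\sigma\|_\infty<\epsilon'$ and $\delta\operatorname{Lip}(\sigma)<1/2$. A step that is not a kick is then untruncated and has size at most $2\epsilon'$. It also preserves the order of two chains driven by the same noise. Kicks have probability

$$p=H(\delta/\eta)\sim\delta^{-\alpha}\eta\lambda.$$

**Lemma 2.** *If $X_0\in I_\epsilon$, then on $\mathcal G$:*

*(i) $(X_i\wedge0)-\epsilon<X_j<(X_i\vee0)+\epsilon$ for all $0\le i\le j<\mathsf t$;*

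*(ii) the chain visits $B_*$ at most $C/\eta$ times before $\mathsf t$.*

*Proof.* If $X_i,\ldots,X_{j-1}$ lie in a steep interval of $(0,s_+)$ and $j<\mathsf t$, then

$$X_j\le X_i+\epsilon'-v_0\eta(j-i)/2.$$

So the chain leaves such an interval within $C/\eta$ steps. Since $3\epsilon'<\epsilon/4$, it cannot cross a steep interval of length $\epsilon/4$ upward. Every closed interval of length $\epsilon$ in $[0,s_+]$ contains one. This gives (i), first for $i=0$ and then for all $i$.

For (ii), let $[u,v]$ be a positive component of $B_*$. Within $C/\eta$ steps of first visiting it, the chain is kicked or leaves the steep interval $[u-\epsilon/2,v+\epsilon/2]$. It must leave downward, and it cannot return to $[u,v]$ before $\mathsf t$. ∎

Let $G(y,B)=\mathbf P_y(X_{\mathsf t-1}\in B,\ \mathcal G)$. By (i), for $y\in I_\epsilon$ this measure is carried by $B_*$ and the sets $B_c$.

**Lemma 3.** *The following hold uniformly in $y\in I_\epsilon$.*

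*(a) $G(y,B_*)=O(\lambda)$, and $G(y,B_c)\le(1+o(1))\delta^{-\alpha}\lambda T_c$ for $c\in S$. Hence $G(y,B_0)\to1$.*

*(b) If $c\in S$, $c>0$ and $y\ge c+\epsilon$, then $G(y,B_c)\sim\delta^{-\alpha}\lambda T_c$.*

*(c) Let $f$ be Riemann integrable and vanish outside an interval in $(0,s_+)$ at distance more than $3\epsilon$ from $\mathcal N$. Then*

$$\int f(x)\,G(y,dx)=\delta^{-\alpha}\lambda\Big(\int_{x\le y}\frac{f(x)}{|a(x)|}\,dx+o(1)\Big).$$

*Proof.* Summing over the value of $\mathsf t$ gives

$$\mathbf P_y(X_{\mathsf t-1}\in B)=p\,\mathbf E_y\#\{0\le j<\mathsf t:X_j\in B\}.$$

Restricting either side to $\mathcal G$ changes it by $O(\eta^D)$. It therefore suffices to estimate occupation times.

(a) The first bound is Lemma 2(ii). After first entering $B_c$, the chain leaves $(c-\rho,c+\rho)$ in mean time at most $T_c/\eta$. If it does so before $\mathsf t$, then on $\mathcal G$ it leaves toward the origin and does not revisit $B_c$, by Lemma 2(i). The last claim follows from $\lambda T_c\to0$.

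(b) Let $\zeta=\min\{j:X_j\le c-\rho\}$ and $u(x)=\mathbf E_x[\zeta\wedge\mathsf t]$. By order preservation, $u$ is nondecreasing. We have $\mathbf P_x(\mathsf t\le\theta_c)=p\,\mathbf E_x[\theta_c\wedge\mathsf t]$. So, for $|x-c|<\rho$, the strong Markov property gives

$$\mathbf E_x\theta_c\le(1+pT_c/\eta)\,\mathbf E_x[\theta_c\wedge\mathsf t]\le(1+o(1))\,u(c+\rho).$$

Start at $c+\rho$ and stop when the chain falls below $c+\epsilon$. Lemma 2 then gives $u(c+\rho)\le C/\eta+u(c+\epsilon)$. Since $T_c\to\infty$, we obtain $u(x)\ge(1-o(1))T_c/\eta$ for $x\in[c+\epsilon,c+2\epsilon]$.

From such an $x$, on $\mathcal G$, all but $C/\eta$ of the steps before $\zeta\wedge\mathsf t$ are spent in $B_c$. From any $y\ge c+\epsilon$, the chain visits $[c+\epsilon,c+2\epsilon]$ before $\mathsf t$ with probability at least $G(y,B_0)\to1$. This proves the lower bound matching (a).

(c) By approximation with step functions, we may take $f=\mathbb I_{[x_1,x_2]}$. If $y\le x_1-\epsilon$, both integrals vanish.

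If $y\in[x_1-\epsilon,x_2+\epsilon]$, the flow falls below $x_1-2\epsilon$ in bounded time, having spent time $\int_{x\le y}f/|a|$ in $[x_1,x_2]$. By the LLN and Lemma 2(i), $\eta$ times the occupation time converges to this value in probability, uniformly in $y$. On $\mathcal G$ it is bounded, by Lemma 2(ii), so its mean converges too.

For larger $y$, apply the strong Markov property at the first visit to $(x_2,x_2+\epsilon]$. By (a), this visit precedes $\mathsf t$ with probability $1-o(1)$. ∎

### A.3 Excursions from the Minimum

Call the position before a kick its *take-off* $W$, and the position after it its *landing* $V$. The value of a kick is independent of its time and of the past. Hence, by regular variation, uniformly in $x\in I$ and $y\ge x+d$,

$$\mathbf P(V\ge y\mid W=x)=(1+o(1))\,\delta^\alpha\,\Pi(x,y).\tag{6}$$

An *excursion* starts with a take-off in $B_0$ and ends when the first of the following occurs:

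- it *succeeds*, meaning that a landing lies outside $I_\epsilon$;
- it is *spoiled*, meaning that $\mathcal G$ fails for the chain restarted at a landing;
- it *returns*, meaning that another take-off lies in $B_0$, which starts the next excursion.

Label the take-offs of an excursion by the indices of the sets $B_0,B_c,B_*$ containing them. This gives a word $\omega=0\,\omega_1\cdots\omega_{k-1}$ with $\omega_i\in S\cup\{*\}$. Its weight is $\operatorname{wt}(\omega)=\prod_{i=1}^{k-1}\lambda T_{\omega_i}$, where $T_*=1$.

By Lemma 3(a), the labels begin with $\omega$ with probability at most $C^{k-1}\operatorname{wt}(\omega)$. Since $\xi\triangleq\lambda\max_{c\in S\cup\{*\}}T_c\to0$, an excursion has $1+o(1)$ kicks on average. It is therefore spoiled with probability $O(\eta^D)$.

The word of a route is $\omega(R)=c_0*^{k_0-1}c_1*^{k_1-1}\cdots c_n*^{k_n-1}$. Let $\operatorname{wt}^*$ be the largest weight of such a word. Call $R$ *efficient* if it is admissible and $|c_i|+k_ib<|c_{n+1}|$ for all $i<n$.

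Any other route has weight $o(\operatorname{wt}^*)$. Indeed, inserting a shoulder $c$ from a window multiplies the weight by $T_c\to\infty$. If $|c_i|+k_ib\ge|c_{n+1}|$ with $i<n$, deleting $c_{i+1},\ldots,c_n$ multiplies it by at least $1/\xi$. Consequently,

$$\gamma\sim\sum_{R\text{ efficient}}\gamma_R\asymp\eta\lambda\operatorname{wt}^*.\tag{7}$$

Write $o_\epsilon(1)$ for a term that vanishes as $\eta\downarrow0$ and then $\epsilon\downarrow0$.

**Lemma 4.** *The following hold uniformly over the initial take-off in $B_0$.*

*(a) The probability of success with a word and side other than those of an efficient route is $o(\operatorname{wt}^*)$.*

*(b) Let $R$ be efficient and end at $s_+$, let $z$ be as in Theorem 1, and let $|y-s_+-z|\le2\epsilon$. The probability of success with word $\omega(R)$ and last landing at least $y$ is $\big(\gamma_R(z)+o_\epsilon(1)\gamma_R\big)/p$.*

*Proof.* (a) Consider a success on the right. By Lemma 2(i), the positive part of the take-off grows by at most $b+\epsilon$ from one kick to the next. Let $0=c_0<\cdots<c_n$ be the successive records among the letters other than $*$. With $c_{n+1}=s_+$, they form a route $R$.

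Look at the first occurrence of $c_{i+1}$, or at the end of the word if $i=n$. It is immediately preceded by a run of $g\ge0$ stars, and that run by a letter at most $c_i$. Thus

$$c_{i+1}-2\epsilon\le c_i+\epsilon+(g+1)(b+\epsilon),$$

which forces $g\ge k_i-1$. So the word contains $\omega(R)$ as a subsequence.

There are at most $(|S|+1)^{k(R)+r}$ such words with $r$ further letters, and each has probability at most $C^{k(R)+r}\xi^r\operatorname{wt}^*$. The sum over $R$ and $r\ge1$ is $o(\operatorname{wt}^*)$. The words of inefficient routes also contribute $o(\operatorname{wt}^*)$.

(b) Fix a leg $(u,v)$ of $R$ with $k$ jumps, and a level $y'\ge v-2\epsilon$. For $1\le j\le k$, put $u_j=u+\epsilon+(k-j)(b+\epsilon)$. By the choice of $d$,

$$y'-u_j>(j-1)b+2d.\tag{8}$$

Given a take-off at $x$, let $h_j(x)$ be the probability that the excursion continues with $j-1$ stars and that the last of these $j$ kicks lands at or above $y'$. We claim that, uniformly over $x\in I$ with $x\le u_j$,

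$$h_j(x)=\delta^\alpha\lambda^{j-1}\big(\mathbf C_j(x,y')+o(1)\big).\tag{9}$$

For $j=1$ this is (6). Suppose it holds for some $j<k$, and let $x\le u_{j+1}$. The landing is then below $s_+-2\epsilon$, and the next take-off is at most $u_j$. In that range, both $h_j$ and $\mathbf C_j(\cdot,y')$ vanish outside

$$J=[y'-j(b+\epsilon),\,u_j].$$

This interval is empty or lies within $d$ of a window, so it is more than $2d$ away from $\mathcal N$. On $J$ the function $\mathbf C_j(\cdot,y')$ is bounded and piecewise continuous. Lemma 3(a) and (c) give

$$h_{j+1}(x)=\lambda^j\Big(\int_J\mathbf P(V\ge x'\mid W=x)\,\mathbf C_j(x',y')\,\frac{dx'}{|a(x')|}+o(1)\Big).$$

Where the integrand is nonzero, (8) gives $x'\ge y'-jb>x+2d$. So (6) applies, and (9) follows for $j+1$.

Suppose the leg is not the last, and start from $x\in B_u$. By efficiency, its $k$th landing $V$ is below $s_+-2\epsilon$. Also $G(V,B_v)=0$ if $V<v-2\epsilon$. By (9) and Lemma 3(a) and (b), the probability that the next letters are $*^{k-1}v$ lies between

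$$\lambda^kT_v\big(\mathbf C_k(x,v+\epsilon)-o(1)\big)\quad\text{and}\quad\lambda^kT_v\big(\mathbf C_k(x,v-2\epsilon)+o(1)\big).$$

For the last leg, use (9) with $y'=y$.

Each constant $\mathbf C_k$ is continuous at the relevant point, $(u,v)$ or $(c_n,s_++z)$. For $k=1$ this holds because the distance is not $b$, and for $k\ge2$ by dominated convergence. Multiplying over the legs and using $p\sim\delta^{-\alpha}\eta\lambda$ proves (b). ∎

*Proof of Theorem 1, part 2.* Take $\epsilon$ so small that $I_\epsilon$ contains the given compact set. By Lemma 3(a), with probability $1-o(1)$ the event $\mathcal G$ holds and the first kick starts an excursion.

Put $\varpi=\gamma/p$. By (2), $\varpi\le C\delta^\alpha$ with $C$ independent of $\epsilon$, so $\varpi=o_\epsilon(1)$. By (7) and Lemma 4, given the past, each excursion succeeds with probability $(1+o_\epsilon(1))\varpi$ and is spoiled with probability $o(\varpi)$.

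Let $\mathsf m$ be the index of the first excursion that does not return. For efficient $R$, let $E_{R,z}$ be the event that this excursion succeeds with the word and side of $R$, and lands outside $I$ at distance at least $z$. Summing geometric series gives

$$\mathbf P_x(\varpi\mathsf m>t,\ E_{R,z})=e^{-t}\gamma_R(z)/\gamma+o_\epsilon(1).\tag{10}$$

In particular, one of the events $E_{R,0}$ occurs with probability $1-o_\epsilon(1)$.

On $E_{R,0}$, Lemma 2(i) shows that $\tau$ is the time of the last kick of excursion $\mathsf m$. Its starred take-offs lie in the intervals $J$ above. Each of its kicks exceeds $d$, since otherwise the corresponding leg could not be completed. All other steps are smaller than $d$, and by Lemma 2(i) the chain does not revisit $(-d,d)$. Thus the exit follows $R$.

Let $\mathsf t_i$ be the time of the $i$th kick, and let $\mathsf m'$ count the kicks in the first $\mathsf m$ excursions. Then $\mathbf E[\mathsf m'-\mathsf m]=o(1)\,\mathbf E\mathsf m=o(1/\varpi)$. The gaps between kicks are iid geometric, so Doob's inequality gives, for every $K$,

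$$\mathbf E\max_{i\le K/\varpi}|\gamma\mathsf t_i-\varpi i|^2\le4K\varpi.$$

Hence $\gamma\tau-\varpi\mathsf m\to0$ in probability as $\eta\downarrow0$ and then $\epsilon\downarrow0$. An exit follows at most one route, so (10) proves the limit law for efficient routes. For the other admissible routes, both sides tend to zero by (7).

For the mean, fix $\epsilon$. From any take-off in $I$, a kick moves the chain toward $0$ by an amount in $[d,2d]$ with probability bounded below. It then lands in a fixed compact subset of $I$. Since $1/p=O(1/\gamma)$, the limit law shows that $\inf_{x\in I}\mathbf P_x(\gamma\tau\le t)$ is bounded away from zero for some $t$. So $\gamma\tau$ has uniformly exponential tails, and its mean converges. ∎

## B Proof of Theorem 2

### B.1 Rescaling

Let $r=\ell$ in part 1. In parts 2 and 3, let $r=w$, and set $\mu=1$ and $\mu=-1$ respectively. Put

$$Y_j=\frac{X_j-c}r,\qquad N=\frac1{\eta qr^{m-1}},\qquad A=\frac r{\eta\sigma(c)},\qquad\chi=NQ(A).$$

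In part 1, $\chi\to1$. By Potter's bounds, $\chi\to0$ in part 2, and $\chi$ is bounded by a positive power of $\eta$ in part 3.

The increment of $Y$ is $\varphi_{b/r}(\Delta)$, where $\Delta=(a_\eta+\sigma Z)/(\sigma(c)A)$. The function $g_\eta(y)\triangleq N\,\mathbf E_y\Delta$ converges locally uniformly to $g(y)=-|y|^m-\mu$. It satisfies $g_\eta(y)\le C-|y|^m/C$ for $|y|<\rho/r$.

By (5), $\mathbf E[|\Delta|\wedge\Delta^2]\le CQ(A)$. Use Taylor's formula on $\{|\Delta|\le1\}$ and the Lipschitz bound elsewhere. For $f\in C^2$, this gives

$$\big|N\,\mathbf E_y[f(Y_1)-f(y)]-g_\eta(y)f'(y)\big|\le C\chi\big(\|f'\|_\infty+\|f''\|_\infty\big).\tag{11}$$

Apply (11) to $F_K(y)=\int_{-\infty}^y(K^2+v^2)^{-m/2}dv$. There are $K_0,\varsigma>0$ such that, for $K\ge K_0$, the process $F_K(Y_j)+\varsigma j/N$ is a supermartingale until

$$\vartheta_K\triangleq\theta_c\wedge\min\{j:|Y_j|\le K\}.$$

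For $K\ge K_0$, optional stopping with $F_K$ and with $F_{K_0}$ gives

$$\sup_y\mathbf E_y\vartheta_K/N\le CK^{1-m},\tag{12}$$

$$\sup_{y\le-K}\Big(\mathbf E_y\vartheta_{K_0}/N+\mathbf P_y(\vartheta_{K_0}<\theta_c)\Big)\le CK^{1-m}.\tag{13}$$

By the functional limit theorem for iid sums, $A^{-1}\sum_{j\le Nt}Z_j$ converges to $L$ in the Skorokhod topology in part 1. In parts 2 and 3 it converges to zero, and there we read (3) with $L=0$.

While $|Y|\le K$, we have $\sigma(X)/\sigma(c)=1+O(r)$. By (5) and Doob's inequality, this error is negligible over $O(N)$ steps, and so is the chance of a truncation. For Lipschitz drift and additive noise, the solution is a continuous function of the driving path. Hence, if $Y_0\to y$, the process $Y_{\lfloor Nt\rfloor}$ converges in law to the solution of (3) up to its exit from $(-K,K)$. For all but countably many $K$, the exit times converge too (Jacod and Shiryaev [2003], Chapter VI).

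### B.2 Parts 1 and 2

Let $u_\eta(y)=\mathbf E_y\theta_c/N$ and $\bar u=\sup u_\eta=qr^{m-1}T_c$. This is finite by Theorem 1. We first show that it is bounded in $\eta$.

Choose $K$ so that the right side of (13) is at most $1/2$. From any point of $[-K_0,K_0]$, the limit process passes below $-K-1$ before a fixed time $t_0$ with positive probability. In part 1 this holds because $g$ is bounded above and $L_1$ is unbounded below. In part 2 it holds because $g\le-1$. By weak convergence and compactness, the chain passes below $-K$ within $Nt_0$ steps with probability at least some $p_0>0$, uniformly over these starting points.

Put $u_0=\sup_{|y|\le K_0}u_\eta(y)$. Then (12) and (13) yield

$$\bar u\le C+u_0,\qquad u_0\le t_0+C+(1-p_0/2)u_0.$$

Thus $\bar u\le C$. The Markov property also gives $\mathbf E_y(\theta_c/N)^2\le2\bar u^2$.

Let $\theta^K$ be the exit time of $Y$ from $(-K,K)$. Take a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$, and apply (11) to $f=\phi(\cdot/K)$. For large $K$ we have $g_\eta f'\le0$. So, from $|y|\le K/2$, the exit from $(-K,K)$ is upward with probability at most $C/K$. After a downward exit, (13) applies. Therefore

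$$0\le u_\eta(y)-\mathbf E_y\theta^K/N\le C(K^{-1}+K^{1-m}).$$

The second moment bound makes $\theta^K/N$ uniformly integrable. Let $\eta\downarrow0$ and then $K\to\infty$. We find that $u_\eta(y_\eta)$ converges to the mean explosion time of (3) from $y$ whenever $y_\eta\to y$. The convergence is thus locally uniform.

By (12), $\bar u\le CK^{1-m}+\sup_{|y|\le K}u_\eta(y)$, so the suprema converge as well. The limit is positive and finite. It equals $M_m(\mu)$ in part 1 and $\int(1+|y|^m)^{-1}dy$ in part 2. ∎

### B.3 Part 3

Now $g(y)=1-|y|^m$ has a stable zero at $1$ and an unstable zero at $-1$. Fix $h\in(0,1/4)$ and $K>K_0+3$. Apply Lemma 1 with the present $A$ and $N$, with $\delta<1$, and with $\epsilon'$ small in terms of $h$.

The argument of Lemma 2 shows the following on $\mathcal G$, up to the first kick. A chain started in $[-1+h,K]$ stays in $[-1,K+1]$, and is within $h$ of $1$ from time $CN$ on. A chain started in $[-K_0,K_0]$ is below $1+h$ from time $CN$ on.

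Kicks have probability $p=H(\delta A)$, and $Np=O(\chi)\to0$. So a stopping time of mean $O(N)$ precedes the next kick with probability $1-o(1)$. Let $\mathsf k$ count the kicks up to time $\theta_c$. Wald's identity gives $\mathbf E\mathsf k=p\,\mathbf E\theta_c$.

*Lower bound.* From $[-1+h,K]$, with probability $1-o(1)$ the next kick occurs by time $\theta_c$ and takes off within $h$ of $1$. It lands in $[-1+h,K]$ again unless $Z/A<-(2-3h)$ or $Z/A>K-2$. Iterating,

$$\mathbf E_1\mathsf k\ge\frac{1-o(1)}{\delta^\alpha\big(p_-(2-3h)^{-\alpha}+(K-2)^{-\alpha}\big)}.$$

*Upper bound.* Start anywhere. By (12), with probability $1-o(1)$ either $\theta_c$ precedes the first kick or that kick takes off below $1+h$. In the second case it lands below $-1-h$ whenever $Z/A\le-(2+3h)$. This has limiting conditional probability $p_1=p_-\delta^\alpha(2+3h)^{-\alpha}$.

From below $-1-h$, the limiting flow passes any fixed negative level in bounded time. By (13), $\theta_c$ then precedes the next kick with probability $1-o(1)$. Hence $\bar{\mathsf k}=\sup_y\mathbf E_y\mathsf k$, which is finite, satisfies

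$$\bar{\mathsf k}\le1+o(1)+(1-p_1+o(1))\,\bar{\mathsf k}.$$

So $\bar{\mathsf k}\le1/p_1+o(1)$.

Divide both bounds by $p\sim\delta^{-\alpha}H(A)$, and let $h\downarrow0$ and $K\to\infty$. This gives $T_c/\eta\sim1/(p_-H(2A))$. ∎

### B.4 Formula (4)

Let $m=2$ and $\mu=0$, and let $\mathcal A$ be the generator of (3). Since $Y-L$ is nonincreasing, explosion is to $-\infty$. Let $O_y$ be the mean occupation measure up to explosion, started from $y$. By comparison of solutions, its mass increases to $M=M_2(0)$ as $y\to\infty$.

We have $\mathcal AF_K(v)\le-\frac12\mathbb I\{|v|\ge K\}+CK^{-2}$. Dynkin's formula then gives $O_y(|v|\ge K)\le C/K$. So, along a sequence $y\to\infty$, the measures $O_y$ converge weakly to a measure $O$ of mass $M$. Put $\Phi(k)=\int e^{ikv}O(dv)$.

For $\phi\in C_c^\infty(\mathbb R)$, choose $f$ with $f'(v)=\int\phi(k)e^{ikv}dk$. Writing $\mathbf Ee^{ikL_t}=e^{t\psi(k)}$, we have

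$$\mathcal Af(v)=\int\Big(\phi''(k)+\frac{\psi(k)}{ik}\phi(k)\Big)e^{ikv}dk.$$

This function is bounded and continuous. By Dynkin's formula,

$$\int\mathcal Af\,dO=f(-\infty)-f(+\infty)=-2\pi\phi(0).$$

Thus $\Phi''+\frac{\psi(k)}{ik}\Phi=-2\pi\delta_0$ as distributions. Since $\Phi(-k)=\overline{\Phi(k)}$, it follows that

$$\operatorname{Re}\Phi'(0+)=-\pi,\qquad \Phi''(k)=Bk^{\beta-1}\Phi(k)\quad\text{for }k>0,$$

where $B=-i\Psi$. We have $\operatorname{Re}\Psi>0$, so $\operatorname{Re}\sqrt B>0$. The bounded solutions on $(0,\infty)$ are therefore the multiples of $\sqrt k\,\mathrm K_\nu(2\nu\sqrt B\,k^{1/(2\nu)})$, where $\mathrm K_\nu$ is the modified Bessel function. Its expansion at zero gives

$$\frac{\Phi'(0+)}{\Phi(0)}=-\frac{\Gamma(1-\nu)}{\Gamma(1+\nu)}\,\nu^{2\nu}B^\nu.$$

Taking real parts and using $\Phi(0)=M$ proves (4). ∎
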